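# Adaptive Identification Under Saturated Observations with the Parameter on the Boundary of the Projection Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-step quasi-Newton algorithm of Zhang and Guo when the true parameter lies on the boundary of the convex set onto which the estimates are projected. The existing theory excludes this case, which occurs whenever a sign or order constraint holds with equality. Three main results are obtained. (i) If the averaged information matrix converges, the normalized error converges to a Gaussian vector *conditioned* on the tangent cone. The $\chi^2$ confidence ellipsoid therefore remains exact, even under feedback. (ii) For general open-loop experiments, the excitation needed by the ellipsoid is set by the shape of the boundary. At a point of contact order $q$, the critical growth of $\lambda_{\min}$ is $\lambda_{\max}^{1/q}$. The exponent is $0$ on a flat face and $1/2$ on a sphere, and at an edge even persistent excitation is not enough. (iii) Projection onto a polytope that contains the true parameter can destroy consistency for non-random regressors with $\lambda_{\min}\to\infty$. For projected recursive least squares, this can happen exactly when the dimension is at least three and the parameter lies on at least two facets. A correction that stores one extra vector restores asymptotic normality at every point of the set.

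## I. Introduction

Many systems in engineering, economics and the social sciences are observed through a sensor that is exact inside some range and constant on either side of it. Censored and binary-valued measurements are the standard examples. Recursive algorithms for such systems usually project each estimate onto a known convex set $D$, which keeps the slope of the mean response away from zero. When the projection is taken in the norm of the information matrix, it cannot increase the least-squares Lyapunov function [5], [6]. For this reason it is generally treated as harmless.

The set $D$ can also express prior knowledge. In a sentencing model such as that of [1], one may require that a mitigating factor does not lengthen a sentence, or that one factor weighs at least as much as another. If the factor has no effect, or the two effects are equal, the true parameter lies on the boundary of $D$. These are the hypotheses that one would test with a confidence region. The related literature falls into three groups.

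First, recursive identification with saturated observations has been analyzed without the persistent excitation (PE) condition. Following [2], Zhang and Guo [1] introduced the two-step quasi-Newton (TSQN) algorithm. They proved strong consistency under the Lai–Wei condition $\log\lambda_{\max}=o(\lambda_{\min})$ of [7]. They also obtained asymptotic normality and a $\chi^2$ confidence ellipsoid when $\log^2n=o(\lambda_{\min})$ and the information has a non-random normalization. An efficient version appears in [3]. Both [1] and [3] assume an interior parameter, so that the projection acts only finitely often. The recent algorithm of [4] avoids projection, but it assumes PE and does not use constraints.

Second, offline constrained estimators are well understood. Their limit at the boundary is the *projection* of a Gaussian vector onto the tangent cone [9], [10]. A tighter constraint can increase their finite-sample risk [11]. A single projection, however, never increases the error in the information norm. For non-random regressors, ordinary least squares is strongly consistent as soon as $\lambda_{\min}\to\infty$ [8].

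Third, constrained stochastic approximation has been studied with scalar gains and a fixed mean field. Buche and Kushner [12] obtained reflected diffusion limits at the boundary. Duchi and Ruan [13] showed that projecting at every step can fail to identify active constraints, and proposed a lazy projection instead. Their identification and optimality results assume strict complementarity, which fails at the boundary of a correctly specified model.

These results do not describe a projection that acts infinitely often in a norm whose shape keeps changing. Three questions thus arise. a) What is the limit law of the TSQN estimate at the boundary? b) How much excitation does its confidence ellipsoid need there? c) Can the projection destroy consistency? The contributions of this paper are as follows.

- When the averaged information converges, the limit law is a Gaussian conditioned on the tangent cone, for every convex $D$. This part builds on the reflection viewpoint of [12] and on an inequality of Tanaka [14].
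- The critical excitation exponent of the ellipsoid is $1/q$ at a boundary point of order $q$. Below it, the coverage can tend to zero along a subsequence.
- The projection can destroy even weak consistency, and the Lai–Wei condition is sharp without any feedback. For projected least squares, the points of a polytope where this can happen are determined completely.

The failures have a common cause. When the normal direction is much better excited than a tangential one, the estimate is confined to a narrow channel between two walls of $D$. The tangential parts of successive projections cancel, while their normal parts add up and drive the estimate away from the truth. The effect resembles the entropic drift of a diffusion in a widening tube [15].

Section II formulates the problem, Section III states the results, and Section IV proves them. Section V gives an example and Section VI concludes.

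## II. Problem Formulation

We consider the model of [1],
$$y_{k+1}=S_k(\phi_k^\top\theta+e_{k+1}),\qquad k\ge0,\tag{1}$$
where $\theta\in\mathbb R^m$ is unknown. The function $S_k(x)$ equals $L_k$ for $x<l_k$, $x$ for $l_k\le x\le u_k$, and $U_k$ for $x>u_k$, where $L_k\le l_k\le u_k\le U_k$. The regressors, thresholds and noise are adapted to a filtration $\{\mathcal F_k\}$.

### A. Notations and Assumptions

**Notations.** We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\|x\|_A^2=x^\top Ax$. The known functions $G_k(x)$ and $\sigma_k(x)$ are the conditional mean and variance of $S_k(x+e_{k+1})$ given $\mathcal F_k$, and $w_{k+1}=y_{k+1}-G_k(\phi_k^\top\theta)$. Throughout, $Z=(Z_1,\dots,Z_m)^\top\sim N(0,I)$. The letters $c,C$ denote positive non-random constants that may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ hold almost surely.

**Assumption 1.** The set $D$ is compact and convex with non-empty interior, $\theta\in D$, and $\|\phi_k\|\le1$.

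**Assumption 2.** There are constants $\kappa\ge1$ and $\eta\in(0,2]$ such that the following holds for all $k$ on the interval $\mathcal I=\{x:|x|\le\max_{y\in D}\|y\|\}$. The functions $G_k'$ and $\sigma_k$ are $\kappa$-Lipschitz with values in $[1/\kappa,\kappa]$, and $\mathbb E_k|S_k(x+e_{k+1})-G_k(x)|^{2+\eta}\le\kappa$.

**Remark 1.** These are the regularity properties used in [1], with non-random bounds and without the requirement that $\theta$ be interior. The bound $1$ on the regressors is a choice of scale. Assumption 2 holds for every fixed non-constant sensor with i.i.d. Gaussian noise.

The experiment is called *open-loop* if $\phi_k$, $G_k$ and $\sigma_k$ are non-random. A vector $\pi$ is an *inward normal* at $y\in D$ if $\pi^\top(y'-y)\ge0$ for all $y'\in D$. The tangent cone $\mathcal T$ is the closure of $\{t(y-\theta):t\ge0,\ y\in D\}$.

**Definition 1.** A point $\theta\in\partial D$ has

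- *order $1$* if $D$ is a polytope and $\theta$ lies on at least two facets;
- *order $q\in(1,\infty)$* if there is a unit vector $\nu$ such that, for all $\theta+x\in D$ near $\theta$ and all inward unit normals $\nu'$ at $\theta+x$,
$$\nu^\top x\ge c\|x\|^q,\qquad\|\nu'-\nu\|\le C\|x\|^{q-1};\tag{2}$$
- *order $\infty$* if $D$ coincides near $\theta$ with a half-space, whose inward unit normal is denoted by $\nu$.

Every boundary point of an ellipsoid has order $2$. The coordinate vectors have order $q$ on the unit $\ell^q$ ball.

### B. Algorithm

Let $\Pi_A$ be the projection onto $D$ in the norm $\|\cdot\|_A$. The initial values $\bar\theta_0,\hat\theta_0\in D$ and $\bar P_0,P_0>0$ are non-random. In information form, the TSQN algorithm of [1] reads as follows.

**Step 1.** Let $\underline g_k$ and $\overline g_k$ be the extreme values of $G_k'$ on an $\mathcal F_k$-measurable subinterval of $\mathcal I$ containing $\phi_k^\top D$. Put $\bar\beta_k=\min\{\underline g_k,(1+2\overline g_k\phi_k^\top\bar P_k\phi_k)^{-1}\}$ and
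$$\begin{aligned}\bar P_{k+1}^{-1}&=\bar P_k^{-1}+\bar\beta_k^2\phi_k\phi_k^\top,\\ \bar\theta_{k+1}&=\Pi_{\bar P_{k+1}^{-1}}\big\{\bar\theta_k+\bar\beta_k\bar P_{k+1}\phi_k[y_{k+1}-G_k(\phi_k^\top\bar\theta_k)]\big\}.\end{aligned}$$

**Step 2.** Let $\beta_k$ be the secant slope of $G_k$ between $\phi_k^\top\bar\theta_k$ and $\phi_k^\top\hat\theta_k$, or the derivative if these points coincide. Put $\gamma_k=\beta_k/\sigma_k(\phi_k^\top\hat\theta_k)$, $A_k=P_k^{-1}$ and
$$\begin{aligned}A_{k+1}&=A_k+\gamma_k\beta_k\phi_k\phi_k^\top,\\ s_k&=\hat\theta_k+\gamma_kP_{k+1}\phi_k[y_{k+1}-G_k(\phi_k^\top\hat\theta_k)],\qquad\hat\theta_{k+1}=\Pi_{A_{k+1}}(s_k).\end{aligned}$$

For $S_k(x)=x$, Step 2 is the classical projected recursive least squares (RLS) algorithm [5].

Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of $A_0+\sum_{k<n}\phi_k\phi_k^\top$, and let $\Lambda_n=\log(3+\lambda_{\max}(n))$. Define
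$$f_k=\frac{G_k'(\phi_k^\top\theta)}{\sqrt{\sigma_k(\phi_k^\top\theta)}}\,\phi_k,\qquad J_n=Q_n^{-1}=A_0+\sum_{k<n}f_kf_k^\top .$$
The matrices $A_n$, $J_n$ and $A_0+\sum_{k<n}\phi_k\phi_k^\top$ are comparable up to constant factors. We write
$$x_n=\hat\theta_n-\theta,\qquad V_n=\|x_n\|_{A_n}^2 .$$
For a fixed level $p\in(0,1)$, the confidence ellipsoid is $\mathcal E_n=\{\vartheta:\|\hat\theta_n-\vartheta\|_{A_n}^2\le\chi^2_m(p)\}$, where $\chi_m^2(p)$ is the $p$-quantile. The action of the projection is recorded by
$$\pi_{k+1}=A_{k+1}(\hat\theta_{k+1}-s_k),\qquad K_n=\sum_{k=1}^n\pi_k,\qquad\Sigma_n=\sum_{k=1}^n\|\pi_k\|.$$
By the optimality condition of the projection, $\pi_k$ is an inward normal at $\hat\theta_k$.

## III. Main Results

Assumptions 1–2 are in force throughout. We treat the limit law first, then the excitation needed by the ellipsoid, then consistency, and finally the correction.

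### A. Asymptotic distribution

**Theorem 1.** Suppose that $J_n/n\to R$ a.s., where $R>0$ is non-random. Then, for every $\theta\in D$,
$$J_n^{1/2}(\hat\theta_n-\theta)\xrightarrow{d}\text{the law of }Z\text{ conditioned on }\{Z\in R^{1/2}\mathcal T\}.$$
In particular, $V_n\xrightarrow{d}\chi_m^2$ and $\mathbb P(\theta\in\mathcal E_n)\to p$.

**Remark 2.** The regressors may be generated by feedback. No mixture of $\chi^2$ laws appears, in contrast with offline estimation. On the other hand, the constraint brings no gain in the information norm, since the limit of $V_n$ is the same as without it.

### B. Excitation needed by the confidence ellipsoid

For a unit vector $\nu$, let $I_n=(\nu^\top Q_n\nu)^{-1}$. Let $O_n$ be an orthogonal matrix that maps the unit vector $I_n^{1/2}Q_n^{1/2}\nu$ to the first coordinate vector $\mathbf e_1$.

**Theorem 2.** Let the experiment be open-loop and let $\theta$ have order $q\in(1,\infty]$. If
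$$\lambda_{\max}(n)^{1/q}\Lambda_n^2=o(\lambda_{\min}(n)),\tag{3}$$
then
$$O_nJ_n^{1/2}(\hat\theta_n-\theta)\xrightarrow{d}(|Z_1|,Z_2,\dots,Z_m)^\top,$$
and $\mathbb P(\theta\in\mathcal E_n)\to p$.

The exponent $1/q$ cannot be lowered for any sensor or noise.

**Theorem 3.** Let $m\ge2$ and let $\theta$ have order $q\in[1,\infty)$.

(i) For every $\alpha\in(0,1/q)$ there are non-random unit regressors with $\lambda_{\min}(n)\ge c\lambda_{\max}(n)^\alpha$, and non-random times $n_j\to\infty$, such that almost surely
$$V_{n_j}\ge c\log n_j\quad\text{for all large }j.$$
In particular, $\mathbb P(\theta\in\mathcal E_{n_j})\to0$.

(ii) If $q=1$, then for every $\epsilon>0$ there are non-random unit regressors with $\liminf_n\lambda_{\min}(n)/n>0$ and $\liminf_n\mathbb P(\theta\in\mathcal E_n)\le\epsilon$.

**Remark 3.** With a fixed sensor and Gaussian noise, these experiments satisfy every hypothesis of the normality theorem of [1] except that $\theta$ is not interior. The ellipsoid in [1] uses a plug-in version of $J_n$ in place of $A_n$. That matrix is eventually comparable to $A_n$, and the matrix estimate in Lemma 2 applies to it as well. Hence the coverage statements hold for both ellipsoids.

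### C. Consistency

Lemma 1 below shows that the bound $\|x_n\|^2=O(\Lambda_n/\lambda_{\min}(n))$ of [1] remains true at the boundary. The Lai–Wei condition is therefore still sufficient for consistency. For ordinary least squares, its sharpness relies on feedback [7], [8]. With projection, no feedback is needed.

**Theorem 4.** Let $m\ge3$ and let $\theta$ have order $1$. For every $\Gamma>0$ there are non-random unit regressors, with $\lambda_{\min}(n)\ge\Gamma\log n$ for all large $n$, such that
$$\mathbb P(\hat\theta_n\to\theta)=0 .$$
Moreover, $\hat\theta_n$ does not converge to $\theta$ in probability.

For projected RLS, there are no other failures on a polytope.

**Theorem 5.** Let $S_k(x)=x$.

(i) If $D$ is a polytope, then $\hat\theta_n\to\theta$ a.s. for every open-loop experiment with $\lambda_{\min}(n)\to\infty$ if and only if $m\le2$ or $\theta$ lies on at most one facet.

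(ii) If $D$ is strictly convex, then $\hat\theta_n\to\theta$ a.s. for every $\theta\in D$ and every such experiment.

**Remark 4.** In the linear case, the unprojected RLS estimate is strongly consistent on the data of Theorem 4. Projecting it once, at the end, gives a weakly consistent estimate. The inconsistency is caused by projecting at every step. By Theorem 5(ii), it disappears if the polytope is replaced by a ball containing it.

### D. A correction

**Proposition 1.** Let $\theta_n^\circ=\hat\theta_n-P_nK_n$. Suppose that $\Lambda_n^2=o(\lambda_{\min}(n))$ a.s., and that $\Delta_n^{-1}J_n^{1/2}\to I$ in probability for some non-random matrices $\Delta_n>0$. Then, for every $\theta\in D$,
$$J_n^{1/2}(\theta_n^\circ-\theta)\xrightarrow{d}N(0,I).$$

Thus the ellipsoid centered at $\theta_n^\circ$ is valid on all of $D$ under the excitation conditions of [1]. The correction is in the spirit of lazy projection [13], but it leaves the recursion unchanged.

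## IV. Proofs of the Main Results

### A. Basic estimates and proof of Proposition 1

Put $\xi_k=\phi_k^\top x_k$, $\bar\xi_k=\phi_k^\top(\bar\theta_k-\theta)$, $\psi_k=G_k(\phi_k^\top\hat\theta_k)-G_k(\phi_k^\top\theta)$ and $h_k=\gamma_k^2\phi_k^\top P_{k+1}\phi_k$. These quantities are bounded, and $\bar\beta_k,\beta_k,\gamma_k\in[c,C]$. Writing secant slopes as integrals of $G_k'$ gives
$$\psi_k=\beta_k\xi_k+r_k,\qquad|r_k|\le\kappa|\xi_k\bar\xi_k|.\tag{4}$$
The vector $s_k-\theta$ equals both $x_k+\gamma_kP_{k+1}\phi_k(w_{k+1}-\psi_k)$ and $x_{k+1}-P_{k+1}\pi_{k+1}$. Multiplying by $A_{k+1}$ gives
$$A_{k+1}x_{k+1}=A_kx_k+\gamma_k\phi_k(w_{k+1}-r_k)+\pi_{k+1}.\tag{5}$$
Taking squared $A_{k+1}$-norms gives
$$\begin{aligned}V_{k+1}={}&V_k+\gamma_k\xi_k(\beta_k\xi_k-2\psi_k)+2\gamma_k\xi_kw_{k+1}+h_k(w_{k+1}-\psi_k)^2\\&+2\pi_{k+1}^\top x_{k+1}-\|\pi_{k+1}\|_{P_{k+1}}^2 .\end{aligned}\tag{6}$$
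Fix a ball in $D$ with center $\theta+a$ and radius $2r_0$. Every inward normal $\pi$ at $\theta+x$ satisfies
$$\pi^\top x\le0,\qquad\pi^\top(a-x)\ge2r_0\|\pi\|.\tag{7}$$
In particular, $a^\top\pi\ge r_0\|\pi\|$ when $\|x\|\le r_0$.

The first lemma is the Lyapunov estimate of [1]. We repeat its proof because we need boundary points and a uniform constant.

**Lemma 1.** There is a constant $C_0$, independent of the regressors, such that
$$V_n+\sum_{k<n}(\xi_k^2+\bar\xi_k^2)\le C_0\Lambda_n+O(1).$$

*Proof.* Since $h_k\le C\log(\det A_{k+1}/\det A_k)$, we have $\sum_{k<n}h_k\le C\Lambda_n$. Lemma 5 in the Appendix gives
$$\sum_{k<n}\gamma_k\xi_kw_{k+1}=o\Big(\sum_{k<n}\xi_k^2\Big)+O(1),\qquad\sum_{k<n}h_k(w_{k+1}^2-\mathbb E_kw_{k+1}^2)=o(\Lambda_n)+O(1).\tag{8}$$
The last two terms of (6) are non-positive.

These facts, including (6), also hold for Step 1, with $\gamma_k$ and $\beta_k$ replaced by $\bar\beta_k$. There $\bar\beta_k\le\underline g_k$, so the second term on the right of (6) is at most $-c\bar\xi_k^2$. Summation gives $\sum_{k<n}\bar\xi_k^2\le C\Lambda_n+O(1)$. For Step 2, (4) shows that the same term is at most $-c\xi_k^2+C\bar\xi_k^2$. A second summation completes the proof. ∎

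Let $\varepsilon_{k+1}=w_{k+1}/\sqrt{\sigma_k(\phi_k^\top\theta)}$ and $M_n=\sum_{k<n}f_k\varepsilon_{k+1}$.

**Lemma 2.**

(i) $A_nx_n=M_n+K_n+O(\Lambda_n)$.

(ii) If $\Lambda_n^2=o(\lambda_{\min}(n))$, then $Q_n^{1/2}A_nQ_n^{1/2}\to I$ and $Q_n^{1/2}(J_nx_n-M_n-K_n)\to0$ a.s. Moreover,
$$\Sigma_n\le C\|K_n\|+O(1)=O\big(\lambda_{\max}(n)^{1/2}\Lambda_n\big).\tag{9}$$

*Proof.* The numbers $\gamma_k$ and $\gamma_k\beta_k$ differ by at most $C(|\xi_k|+|\bar\xi_k|)$ from the values of $G_k'/\sigma_k$ and $G_k'^2/\sigma_k$ at $\phi_k^\top\theta$. Part (i) follows by summing (5) and using (4), Lemma 1 and Lemma 5.

If $\|v\|_{J_n}=1$, then $|\phi_k^\top v|\le C\lambda_{\min}(n)^{-1/2}$ and $\sum_{k<n}(\phi_k^\top v)^2\le C$. By the Cauchy–Schwarz inequality,
$$|v^\top(A_n-J_n)v|\le C\sum_{k<n}(|\xi_k|+|\bar\xi_k|)(\phi_k^\top v)^2=O\big(\sqrt{\Lambda_n/\lambda_{\min}(n)}\big),$$
uniformly in $v$. Together with (i) and $V_n=O(\Lambda_n)$, this proves both limits.

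Since $x_n\to0$, (7) gives the inequality in (9). The final bound follows from (i), Lemma 5 and $\|A_nx_n\|^2\le\|A_n\|V_n$. ∎

*Proof of Proposition 1.* By Lemma 2,
$$J_n^{1/2}(\theta_n^\circ-\theta)=(I+o(1))Q_n^{1/2}M_n+o(1).$$
The conditional covariances of the terms of $\Delta_n^{-1}M_n$ add up to a matrix that tends to $I$ in probability, and $\|\Delta_n^{-1}\|\to0$. The martingale central limit theorem gives $\Delta_n^{-1}M_n\xrightarrow{d}N(0,I)$. Since $Q_n^{1/2}\Delta_n\to I$ in probability, the claim follows. ∎

### B. Proof of Theorem 1

Let $\mathcal C=R^{1/2}\mathcal T$ and $\mathcal C^*=\{v:v^\top x\ge0\text{ for all }x\in\mathcal C\}$. For $t\in[0,1]$ and $k=\lfloor nt\rfloor$, define
$$X_n(t)=(nR)^{-1/2}A_kx_k,\qquad\tilde X_n(t)=kn^{-1/2}R^{1/2}x_k,\qquad H_n(t)=(nR)^{-1/2}K_k .$$
By Lemma 2(i) and the martingale functional central limit theorem, $B_n=X_n-H_n$ converges weakly to a standard Brownian motion $B$. The total variation of $H_n$ is at most $Cv_n$, where $v_n=\Sigma_n/\sqrt n$. We use three facts.

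(a) $\tilde X_n$ takes values in $\mathcal C$, and $\tilde X_n^\top dH_n\le0$ by (7).

(b) $\|X_n-\tilde X_n\|_\infty=o(1+\|X_n\|_\infty)$, because $A_k/k\to R$.

(c) The distances of the jumps of $H_n$ from $\mathcal C^*$ add up to $o(1+v_n)$. Indeed, $x_k\to0$, so every limit of the unit normals $\pi_k/\|\pi_k\|$ is an inward normal at $\theta$.

Every right-continuous function $F$ of bounded variation with $F(0)=0$ satisfies $\|F(1)\|^2\le2\int_0^1F^\top dF$. Applying this to $H_n=X_n-B_n$ and using (a), we get
$$\|H_n(1)\|^2\le C\big(\|X_n-\tilde X_n\|_\infty+\|B_n\|_\infty\big)v_n .$$
Also $v_n\le C\|H_n(1)\|+o(1)$ by (9), and $\|X_n\|_\infty\le\|B_n\|_\infty+Cv_n$. With (b), these inequalities give $v_n=O_P(1)$ and $\|X_n-\tilde X_n\|_\infty=o_P(1)$.

By the Skorokhod representation theorem, we may assume $\|B_n-B\|_\infty=o_P(1)$. Let $X=B+H$ be the normal reflection of $B$ in $\mathcal C$ (Lemma 7). Since $\mathcal C$ is a cone, $dH\in\mathcal C^*$ and $X^\top dH=0$. We have $H_n-H=\tilde X_n-X+o_P(1)$ uniformly on $[0,1]$. Therefore
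$$\|H_n(1)-H(1)\|^2\le2\int_0^1(\tilde X_n-X)^\top(dH_n-dH)+o_P(1)\le-2\int_0^1X^\top dH_n+o_P(1).$$
By (c), the right side is at most $o_P(1)$. Hence $X_n(1)$, and with it $J_n^{1/2}x_n$, converges in law to $X(1)$.

By Brownian scaling, $Y(s)=\exp(-s/2)X(\exp s)$ has the law of $X(1)$ for every $s$. By Itô's formula, $Y$ solves the reflected Ornstein–Uhlenbeck equation of Lemma 7. So $X(1)$ has the invariant law, which is that of $Z$ conditioned on $Z\in\mathcal C$. This event depends only on the direction of $Z$ and is thus independent of $\|Z\|$. Hence $V_n\xrightarrow{d}\chi_m^2$. ∎

### C. Proof of Theorem 2

**Lemma 3.** Let the experiment be open-loop with $\lambda_{\min}(n)\to\infty$. For a unit vector $\nu$, put $\zeta_n=I_n\nu^\top Q_nM_n$. Then

(i) $O_nQ_n^{1/2}M_n+I_n^{-1/2}\max_{k\le n}(-\zeta_k)\,\mathbf e_1\xrightarrow{d}(|Z_1|,Z_2,\dots,Z_m)^\top$;

(ii) $\|Q_n\nu\|\max_{k\le n}|\zeta_k|\to0$ a.s.

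*Proof.* The sequence $I_n$ is non-decreasing and tends to infinity, $I_{n+1}/I_n\to1$, and $I_n^{1/2}\|Q_n\nu\|\le\|Q_n\|^{1/2}\to0$. Add one independent $N(0,A_0)$ vector to every $M_n$. This changes $Q_n^{1/2}M_n$ by $o(1)$ and $\zeta_n$ by $o(I_n^{1/2})$, so it affects neither claim. For $k\le n$ we now have $\mathbb E M_nM_k^\top=J_k$, and hence
$$\mathbb E\zeta_k\zeta_n=I_k,\qquad\mathbb E\big[\zeta_k\,O_nQ_n^{1/2}M_n\big]=I_kI_n^{-1/2}\mathbf e_1 .\tag{10}$$
The vector $O_nQ_n^{1/2}M_n$ has identity covariance, and its first coordinate is $\zeta_n/\sqrt{I_n}$.

Apart from the Gaussian term, all these variables are linear forms in the $\varepsilon_i$ with non-random coefficients. Burkholder's inequality and (10) give
$$\mathbb E|\zeta_n-\zeta_k|^{2+\eta}\le C(I_n-I_k)^{1+\eta/2}.$$
Consider the polygonal process through $(0,0)$ and the points $(I_k/I_n,\zeta_k/\sqrt{I_n})$, $k\le n$. By Kolmogorov's criterion, these processes are tight and
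$$\mathbb E\max_{k\le n}\zeta_k^2\le CI_n.\tag{11}$$
The coefficients in $Q_k^{1/2}M_k$ are at most $C\lambda_{\min}(k)^{-1/2}$, so the martingale central limit theorem applies to the finite-dimensional distributions. By (10), the polygonal process converges to a Brownian motion $B$. Jointly, the last $m-1$ coordinates of $O_nQ_n^{1/2}M_n$ converge to a standard normal vector independent of $B$. Since $B(1)-\min_{[0,1]}B$ has the law of $|Z_1|$, part (i) follows.

For (ii), let $n_i$ be the first $n$ with $I_n\ge2^i$, and put $d_i=\operatorname{tr}(Q_{n_i}-Q_{n_{i+1}})$. Then $\sum_id_i<\infty$. For $n_i\le n\le n_{i+1}$, the matrix $F=Q_n-Q_{n_{i+1}}\ge0$ satisfies $\|F\nu\|^2\le\operatorname{tr}(F)\,\nu^\top F\nu\le2^{-i}d_i$. Telescoping gives
$$\|Q_n\nu\|\le2^{-i/2}p_i,\qquad p_i=\sum_{l\ge i}2^{-(l-i)/2}d_l^{1/2},$$
and $\sum_ip_i^2<\infty$ by Young's convolution inequality. By (11), the series $\sum_i2^{-i}p_i^2\max_{k<n_{i+1}}\zeta_k^2$ has finite expectation. Its terms therefore tend to zero almost surely, which proves (ii). ∎

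*Proof of Theorem 2.* We first show that
$$\|K_n-\Sigma_n\nu\|=o\big(\lambda_{\min}(n)^{1/2}\big),\qquad\nu^\top x_k=o(I_k^{-1/2})\ \text{ along the times with }\pi_k\ne0.\tag{12}$$
For $q=\infty$ this is immediate from $x_n\to0$. For $q<\infty$, Lemma 1 and (3) give $\|x_k\|=o(\lambda_{\max}(k)^{-1/(2q)})$. Group the times $k\le n$ according to $2^i\le\lambda_{\max}(k)<2^{i+1}$. By (2) and (9), group $i$ contributes
$$O\big(2^{i/2}\Lambda_n\cdot2^{-i(q-1)/(2q)}\big)=O\big(2^{i/(2q)}\Lambda_n\big)$$
to $\|K_n-\Sigma_n\nu\|$. Summing over $i$ and using (3) proves the first claim. If $\pi_k\ne0$ and $\nu'=\pi_k/\|\pi_k\|$, then (7) and (2) give
$$0\le\nu^\top x_k\le(\nu-\nu')^\top x_k\le C\|x_k\|^q=o\big(\lambda_{\max}(k)^{-1/2}\big).$$
Since $I_k\le C\lambda_{\max}(k)$, this proves the second claim.

By Lemma 2(ii) and (12),
$$J_n^{1/2}x_n=Q_n^{1/2}M_n+\Sigma_nQ_n^{1/2}\nu+o(1).\tag{13}$$
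Consequently $I_k\nu^\top x_k=\zeta_k+\Sigma_k+o(I_k^{1/2})$. The left side is always non-negative, and it is $o(I_k^{1/2})$ whenever $\Sigma_k$ increases. Hence
$$\Sigma_n=\max_{k\le n}(-\zeta_k)+o(I_n^{1/2}).$$
Multiply (13) by $O_n$ and apply Lemma 3(i). The coverage statement then follows from Lemma 2(ii). ∎

### D. Proof of Theorem 3 and Theorem 4

*Geometry.* For $q>1$, let $\tau$ be any unit vector orthogonal to $\nu$. For $q=1$, choose a face of codimension two that contains $\theta$, and let $\nu_1,\nu_2$ be the inward unit normals of its two facets. Let $\nu$ and $\tau$ be the normalizations of $\nu_1+\nu_2$ and $\nu_1-\nu_2$.

In both cases $\nu\perp\tau$, and there is a neighborhood $\mathcal U$ of $\theta$ with the following property. For $\theta+x\in D\cap\mathcal U$ and every inward normal $\pi$ at $\theta+x$, we have $a^\top\pi\ge r_0\|\pi\|$ and
$$|\tau^\top x|\le C(\nu^\top x)^{1/q},\qquad-\pi^\top x\le C\|\pi\|\,\nu^\top x,\qquad\|\pi-(\nu^\top\pi)\nu\|\le C\|\pi\|(\nu^\top x)^{1-1/q}.\tag{14}$$
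For $q>1$ this follows from (2). For $q=1$, the first inequality holds on all of $D$ because $\nu_i^\top x\ge0$, and the third is trivial. In that case we take $\mathcal U$ so small that $D$ coincides with $\theta+\mathcal T$ in it. Then $\pi^\top x=0$, and $\pi^\top v\ge0$ for all $v\in\mathcal T$.

*The experiment.* The regressors come in cycles. Cycle $j$ depends on integers $N=N_j$, $\ell=\ell(N)\to\infty$ and $T=T(N)$, and begins with three stages:

(a) run through the $m$ coordinate vectors $\ell$ times;

(b) use the regressor $\nu$ for $N$ steps;

(c) use the regressor $\tau$ for $T$ steps.

A fourth stage is added only for Theorem 4. We choose $N_j\ge2^j$ so large that all earlier cycles together have length at most $\ell$. Let $n=n_j$ be the end of stage (c).

If $k$ is the time reached after $t\ge\ell$ steps of stage (c), then
$$A_k=F_0+\tilde N\nu\nu^\top+\tilde t\,\tau\tau^\top,\tag{15}$$
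where $c\ell I\le F_0\le C\ell I$, $cN\le\tilde N\le CN$ and $ct\le\tilde t\le Ct$. Only $\tilde t$ varies during the stage. It follows that
$$\tau^\top P_k\tau\ge c/t,\qquad|\nu^\top P_k\tau|\le C(Nt)^{-1/2},\qquad\|P_k\tau\|\le C/t.\tag{16}$$
The first two bounds come from the Cauchy–Schwarz inequality. For the third, put $F=F_0+\tilde N\nu\nu^\top$. Then $P_k\tau=F^{-1}\tau/(1+\tilde t\,\tau^\top F^{-1}\tau)$, with $\|F^{-1}\tau\|\le C/\ell$ and $\tau^\top F^{-1}\tau\ge c/\ell$.

Since $\pi_{k+1}^\top(\hat\theta_k-\hat\theta_{k+1})\ge0$, we also have during stage (c)
$$\|\pi_{k+1}\|_{P_{k+1}}^2\le\pi_{k+1}^\top(\hat\theta_k-s_k)\le C(1+|w_{k+1}|)\,|\pi_{k+1}^\top P_{k+1}\tau|.\tag{17}$$
Put $d=1/(q(2+\eta))$ and fix exponents with $d+1/(2q)<b_0<b<1/q$. The next lemma is the key step.

**Lemma 4.** There is a constant $C_*$ with the following property. Suppose that, for all large $j$, we have $T=\lceil N^b\rceil$ and $C_*\log N\le\ell\le N^{b_0}$, and that cycle $j$ has length at most $2N^2$. Then almost surely, for all large $j$, the estimate stays in $\mathcal U$ from the end of stage (a) to the end of the cycle, and
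$$V_n\ge c\log N .$$

*Proof.* All statements below hold almost surely for large $j$. By Lemma 1, $V_k\le4C_0\log N$ throughout the cycle. After stage (a) this gives $\|x_k\|^2\le C\ell^{-1}\log N$, which proves the first claim when $C_*$ is large.

Let $n'$ be the time reached after $\lceil N^{b_0}\rceil$ steps of stage (c). All sums below run over $n'\le k<n$. For $n'\le k\le n$, (15) and (14) give
$$0\le\nu^\top x_k\le\delta:=C\sqrt{\log N/N},\qquad T(\tau^\top x_k)^2\le CT\delta^{2/q}=o(1).\tag{18}$$
In particular $\sum\xi_k^2=o(1)$. Since $N_j\ge2^j$, Markov's inequality and the Borel–Cantelli lemma give
$$\max_{n'\le k<n}|w_{k+1}|\le N^d,\qquad\Big|\sum\gamma_kw_{k+1}\Big|\le N^{(1+b)/4}=o(\sqrt N).$$

First, we bound $\Sigma=\sum\|\pi_{k+1}\|$. The matrix $F'=F_0+\tilde t\,\tau\tau^\top$ satisfies $\|F'x_k\|^2\le\|F'\|V_k=o(N)$. Hence $A_kx_k=\tilde N(\nu^\top x_k)\nu+o(\sqrt N)$. Sum (5) and take the inner product with $a$. Since $a^\top\nu>0$, $\nu^\top x_{n'}\ge0$ and $\sum|r_k|=O(\log N)$, we obtain
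$$\Sigma\le CN\,\nu^\top x_n+o(\sqrt N)\le C\sqrt{N(V_n+1)}\le C\sqrt{N\log N}.\tag{19}$$

Second, we bound the two projection terms in (6). By (14), (18) and (19),
$$-\sum\pi_{k+1}^\top x_{k+1}\le C\delta\Sigma\le C\sqrt{(V_n+1)\log N}.$$
In (17), split $\pi_{k+1}$ into its parts along $\nu$ and orthogonal to $\nu$. By (14) and (16),
$$\begin{aligned}\sum\|\pi_{k+1}\|_{P_{k+1}}^2&\le CN^d\,\Sigma\,\big(N^{-(1+b_0)/2}+\delta^{1-1/q}N^{-b_0}\big)\\&\le C\big(N^{d-b_0/2}+N^{d+1/(2q)-b_0}\big)\log N.\end{aligned}$$
This tends to zero, because $b_0>d+1/(2q)>2d$.

Third, (16) gives $\sum h_k\ge c(b-b_0)\log N$. Using $(w-\psi)^2\ge w^2/2-\psi^2$, (8) and $\mathbb E_kw_{k+1}^2\ge1/\kappa$, we get
$$\sum h_k(w_{k+1}-\psi_k)^2\ge c\log N.$$
The second and third terms on the right of (6) sum to $o(\log N)$, by (18), (8) and Lemma 1. Summing (6) therefore yields
$$V_n\ge c\log N-C\sqrt{(V_n+1)\log N},$$
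which implies the lemma. ∎

*Proof of Theorem 3(i).* Choose $b_0>\alpha$, $T=\lceil N^b\rceil$ and $\ell=\lceil N^\alpha\rceil$. In stages (b) and (c) we have $\lambda_{\min}\ge N^\alpha$ and $\lambda_{\max}\le CN$. Each round of stage (a) adds $1$ to both eigenvalues. Thus $\lambda_{\min}\ge c\lambda_{\max}^\alpha$ at all times, and Lemma 4 applies. ∎

*Proof of Theorem 3(ii).* Take $T=N$ and $\ell=\lceil N/\Gamma\rceil$ for a large constant $\Gamma$. The experiment is then persistently exciting. The constants $c,C$ below do not depend on $\Gamma$, and sums run over the steps of stage (c) with $t\ge\ell$.

Since $x_k\to0$, eventually $\pi_k^\top x_k=0$. The maximum of $|w_{k+1}|$ over the stage is $O_P(N^{1/(2+\eta)})$. Hence (9), (16) and (17) give $\sum\|\pi_{k+1}\|^2_{P_{k+1}}=o_P(1)$. By (14) and (15), $\xi_k^2\le CV_k/N$. So (6) implies
$$V_{k+1}\ge(1-C/N)V_k+(\xi_k^2+2\gamma_k\xi_kw_{k+1})+\tfrac12h_kw_{k+1}^2-\|\pi_{k+1}\|_{P_{k+1}}^2 .$$
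Iterate this inequality. With the non-random weights $c_k=(1-C/N)^{n-1-k}\in[c,1]$, we obtain
$$V_n\ge\sum c_k(\xi_k^2+2\gamma_k\xi_kw_{k+1})+c\sum w_{k+1}^2/t-o_P(1).$$
The second sum is at least $c\log\Gamma-o_P(1)$, since its martingale part tends to zero in $\mathcal L_{1+\eta/2}$. By Lemma 6, the first sum is below $-y$ with probability at most $C/y$. Taking $y$ to be a small multiple of $\log\Gamma$ gives
$$\limsup_j\mathbb P(V_{n_j}\le c\log\Gamma)\le C/\log\Gamma .$$
It remains to take $\Gamma$ large. ∎

*Proof of Theorem 4.* The fourth stage transfers the error produced by Lemma 4 to a weakly excited direction. The chosen face has dimension $m-2\ge1$, so there is a unit vector $\omega\in\mathcal T$ orthogonal to $\nu$ and $\tau$. Take $T=\lceil N^b\rceil$, $\ell=\lceil C_1\log N\rceil$ with $C_1\ge C_*$, and $\epsilon=\sqrt{\ell/N}$. Add the stage

(d) use the regressor $(\nu-\epsilon\omega)/\sqrt{1+\epsilon^2}$ for $N^2$ steps.

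Let $n''$ be its end. If $C_1$ is large enough, then $\lambda_{\min}(k)\ge\Gamma\log k$ for all large $k$.

Put $a_0=a/(\nu^\top a)$ and $v=\epsilon a_0+(1-\epsilon\,\omega^\top a_0)\omega$. For large $j$,
$$v\in\mathcal T,\qquad\nu^\top v=\epsilon,\qquad\omega^\top v=1,\qquad|\tau^\top v|\le C\epsilon .$$
Thus $v$ is orthogonal to the regressor of stage (d), and $A_{n''}v=A_nv$. By Lemma 4, the estimate stays in $\mathcal U$ during this stage, so $v^\top\pi_k\ge0$. Then (5) gives
$$v^\top A_nx_{n''}\ge v^\top A_nx_n.\tag{20}$$
By (15), (14) and $T=o(N)$, every $x\in D-\theta$ satisfies
$$c\,\epsilon N\,\nu^\top x-C\ell\|x\|\le v^\top A_nx\le C\epsilon N\,\nu^\top x+C\ell\|x\|.$$
Moreover, $V_{n''}\le C\log N$ implies $\nu^\top x_{n''}\le\epsilon\|x_{n''}\|+C\sqrt{\log N}/N$. Substitute these bounds in (20) and divide by $\sqrt\ell$. This gives
$$\sqrt N\,\nu^\top x_n\le C\sqrt\ell\,(\|x_n\|+\|x_{n''}\|)+o(1).$$
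Together with Lemma 4, (15) and (18), it yields
$$c\log N\le V_n\le C\ell\,(\|x_n\|+\|x_{n''}\|)^2+o(1).$$
Hence, almost surely, $\|x_n\|+\|x_{n''}\|$ exceeds a positive constant in every late cycle. The times $n$ and $n''$ are non-random, so both claims follow. ∎

### E. Proof of Theorem 5

The necessity in (i) is Theorem 4. In the linear case $A_n=J_n$ and $r_k=0$. By (5),
$$x_n=z_n+P_nK_n,\qquad z_n=P_n(A_0x_0+M_n),$$
where $z_n$ is the error of unprojected RLS. The linear recursion is defined for every closed convex set, bounded or not. Since $I_k\nu^\top z_k=\zeta_k+O(I_k^{1/2})$, Lemma 3(ii) gives, for each unit vector $\nu$,
$$\|P_n\nu\|\max_{k\le n}|I_k\nu^\top z_k|\to0\quad\text{a.s.}\tag{21}$$
In particular $z_n\to0$, in agreement with [8].

*Comparison of two sets.* Run the recursion on the same data with closed convex sets $D\subset D'$, and use primes for the second run. Put $d_n=x_n-x_n'=P_n(K_n-K_n')$ and $W_n=\|d_n\|_{A_n}^2$. Since $P_n\le P_{n-1}$ and $\pi_n'^\top d_n\ge0$,
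$$W_n-W_{n-1}\le2(\pi_n-\pi_n')^\top d_n\le2\pi_n^\top d_n.\tag{22}$$
Suppose that $D$ and $D'$ coincide near $\theta$ and that $x_n'\to0$. Then eventually $\theta+x_n'\in D$, and the right side of (22) is non-positive. So $W_n$ is bounded and $x_n\to0$. For (i), we may therefore replace $D$ by $\theta+\mathcal T$. This set is the whole space, a half-space, or a planar wedge. The first case is settled by $z_n\to0$.

*A half-space.* Let $D'$ be a half-space with $\theta$ on its boundary and inward unit normal $\nu$. Then $K_n'=\varrho_n\nu$, and $\varrho_n$ increases only when $I_n\nu^\top x_n'=I_n\nu^\top z_n+\varrho_n$ vanishes. Hence $\varrho_n\le\max_{k\le n}|I_k\nu^\top z_k|$, and (21) gives
$$\|P_n\nu\|\,(\varrho_n+I_n\nu^\top x_n')\to0,\qquad x_n'\to0.\tag{23}$$

*A planar wedge.* The recursion commutes with linear changes of coordinates, so we may take $\mathcal T$ to be the positive quadrant. Compare it with the half-plane for which $\nu=\mathbf e_1$. We drop the time index, use subscripts for components, and write $Ad=(k_1,k_2)^\top$. Then $k_1\ge-\varrho_n$, and $k_2\ge0$ is non-decreasing.

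The components of $\pi_n$ are non-negative, $\pi_n^\top x_n=0$ and $\nu^\top x_n'\ge0$. By (22), each increment of $W$ is thus at most $2\|x_n'\|$ times the increment of $k_2$. If $k_2$ is bounded, so is $W$, and $x_n\to0$. Otherwise $W=o(k_2)$. At each time, one of three cases occurs.

1. If $k_1d_1\ge0$, then $W=k_1d_1+k_2d_2$ gives $d_2\le W/k_2=o(1)$.
2. If $d_1<0$, then $|d_1|\le\nu^\top x_n'$. We have $d_2=k_2/A_{22}+(P_{12}/P_{11})d_1$. The first term is at most $W/k_2$, because $k_2^2\le A_{22}W$. The second tends to zero by (23).
3. If $k_1<0$, then $|k_1|\le\varrho_n$, and (23) gives $d_2=P_{22}k_2+o(1)$. Hence $d_2^2\le P_{22}W=o(|d_2|+1)$, so $d_2=o(1)$.

Thus $\limsup d_2\le0$. The second component of $x_n$ is non-negative and $x_n'\to0$, so this component tends to zero. By symmetry, so does the first. This proves (i).

*A strictly convex set.* If $\Sigma_n$ is bounded, then $P_nK_n\to0$ and we are done. Suppose that $\Sigma_n\to\infty$. The function $g(\pi)=\max_{y\in D}\pi^\top(\theta-y)$ is non-negative and sublinear, and $g(\pi_k)=-\pi_k^\top x_k$. With $D'=\mathbb R^m$, (22) gives
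$$W_n+2\sum_{k\le n}g(\pi_k)\le2\sum_{k\le n}\|\pi_k\|\|z_k\|=o(\Sigma_n).$$
By (7), $2r_0\Sigma_n\le a^\top K_n+o(\Sigma_n)$, so $\Sigma_n=O(\|K_n\|)$. Consequently
$$g(K_n)=o(\|K_n\|),\qquad K_n^\top x_n=W_n+K_n^\top z_n=o(\|K_n\|).$$
Let $(x,\nu)$ be any limit point of $(x_n,K_n/\|K_n\|)$. Then $g(\nu)=0$ and $\nu^\top x=0$. So $\theta$ and $\theta+x$ lie on a common supporting hyperplane of $D$. Strict convexity forces $x=0$, which proves (ii). ∎

## V. An Illustrative Example

Take a binary sensor with threshold zero, standard Gaussian noise, and
$$D=\{\vartheta:-1\le\vartheta_1\le\dots\le\vartheta_m\le1\},\qquad\theta=0 .$$
Let the regressors run periodically through the coordinate vectors. Then $R$ is a multiple of the identity. By Theorem 1, $J_n^{1/2}\hat\theta_n$ converges to the vector of order statistics of $m$ independent standard normal variables. The mean squared norm of this limit is $m$.

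By Proposition 1, $J_n^{1/2}\Pi_{A_n}(\theta_n^\circ)$ converges instead to the projection of $Z$ onto the ordered cone. The mean squared norm of that limit is $1+\frac12+\dots+\frac1m$ [16]. For $m=10$, the two values are $10$ and about $2.93$.

For $m\ge3$, the parameter lies on at least two facets. By Theorems 3 and 4, other non-random regressors make the uncorrected ellipsoid invalid, or the estimate inconsistent, for this same system.

## VI. Conclusion

At the boundary of the projection set, the behavior of the TSQN algorithm depends on the excitation and on the geometry together. With convergent averaged information, the $\chi^2$ ellipsoid stays exact. In general its critical excitation exponent is $1/q$, and projection onto a correct polytope can destroy consistency. Subtracting the accumulated projections restores asymptotic normality.

Three points are left open. Theorem 2 is proved only for open-loop experiments. For $1<q<\infty$ the exponent is exact, but the logarithmic factor in (3) may not be. Finally, Theorems 1–4 hold for all sensors under Assumption 2, whereas the positive part of Theorem 5 is proved only without saturation.

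## Appendix

We use the martingale central limit theorem, its functional version, Burkholder's inequality and Kolmogorov's tightness criterion in their standard forms, together with the following results.

**Lemma 5** ([17]). Let $\{w_k,\mathcal F_k\}$ be a martingale difference sequence with $\sup_k\mathbb E_k|w_{k+1}|^s<\infty$ a.s. for some $s\in(1,2]$. Let $\{g_k\}$ be adapted, and put $\Theta_n=\sum_{k<n}|g_k|^s$. Then, for every $\epsilon>0$,
$$\sum_{k<n}g_kw_{k+1}=O\big(\Theta_n^{1/s}\log^{1/s+\epsilon}(3+\Theta_n)\big)\quad\text{a.s.}$$

**Lemma 6** (Dubins–Savage inequality, see [18]). Let $Y_n$ be a square-integrable martingale with $Y_0=0$ and predictable variation $\langle Y\rangle_n$. For $x,y>0$,
$$\mathbb P\big(Y_n\ge x\langle Y\rangle_n+y\text{ for some }n\big)\le(1+xy)^{-1}.$$

**Lemma 7** ([14], [19]). Let $\mathcal C$ be a closed convex cone with non-empty interior, let $B$ be a standard Brownian motion, and let $\mu\in\{0,\frac12\}$. For every initial point in $\mathcal C$, the equation $dY=-\mu Y\,dt+dB+dH$ has a pathwise unique solution such that $Y\in\mathcal C$, $H$ is continuous and of locally bounded variation, and $dH$ is an inward normal at $Y$. For $\mu=\frac12$, its unique invariant law is $N(0,I)$ conditioned on $\mathcal C$.
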